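# On the optimality of anchors in Cramér-Rao bounds for synchronization over compact groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Synchronization problems determine $N$ group elements only up to a common factor. This ambiguity is usually removed by anchoring one node, although for translations it is better to center the configuration. We ask which constraint is best over a compact connected Lie group, when the Fisher information is given by the Laplacian of a connected weighted graph. We consider all smooth constraints that cross each equivalence class once and transversally. Among them, a single well-chosen anchor minimizes the leading term of the Cramér-Rao bound (CRB), averaged uniformly over the parameter. This holds for every graph and every weighting of the nodes. If the weights are positive and the group is not a direct product, nothing but an anchor is optimal. On vertex-transitive graphs, every such constraint therefore has an average total CRB of at least twice the quotient bound. For rotations in any dimension and regular noise models, we also prove a lower bound on the Bayes risk that covers discontinuous constraints, biased estimators and all noise levels. Under Gaussian noise, it is sharp at large SNR and on large complete graphs. The proofs rest on an inequality for Green matrices of networks.

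**Keywords:** Cramér-Rao bounds, singular Fisher information matrix, synchronization, anchors, gauge fixing, compact Lie groups, effective resistance, van Trees inequality.

## I. INTRODUCTION

This paper is about the choice of a constraint that makes a synchronization problem identifiable. In such a problem, elements $g_1,\dots,g_N$ of a group $G$ are estimated from noisy measurements of some of the ratios $g_ig_j^{-1}$. The data cannot separate $g=(g_1,\dots,g_N)$ from $gh=(g_1h,\dots,g_Nh)$. Boumal [1], building on Smith [2], gives Cramér-Rao bounds (CRB's) for two remedies. Let $F$ be the Fisher information matrix (FIM). Up to curvature terms, the bound is $F^\dagger$ on the quotient manifold. On a constraint submanifold with tangent projector $P$, it is $(PFP)^\dagger$. The examples in [1] use anchors as constraints and show that the two bounds differ. Anchors are very special submanifolds, and it is natural to wonder how much of the difference a better submanifold could recover. We show that on a compact connected group it recovers nothing on average.

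To be precise, let $G$ be a compact connected Lie group of dimension $d\ge1$, written as a matrix group and equipped with a bi-invariant metric. Let $X_1,\dots,X_d$ be an orthonormal basis of its Lie algebra $\mathfrak g$, and let $\mathcal P=G^N$ with $N\geq2$. We assume throughout that the law of the measurement $y$ is constant on each *fiber* $\{gh:h\in G\}$, and that in the basis $(g_iX_k)$ the FIM is

$$F=\mathcal L\otimes I_d, \tag{1}$$

where $\mathcal L$ is the Laplacian of a fixed connected graph with positive edge weights. This holds for the isotropic noise models of [3]. It also holds, with edge weights $\sigma^{-2}$, for the model of [1] on $\mathrm{SO}(n)$:

$$y_{ij}=g_ig_j^\top+\sigma Z_{ij}\quad\text{on each edge}, \tag{2}$$

where the entries of the $Z_{ij}$ are independent standard Gaussians.

A *gauge* is a rule that selects one point in every fiber. It is given by a Borel map $m:\mathcal P\to G$ with

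$$m(gh)=m(g)h, \tag{3}$$

the selected point being $s(g)=g\,m(g)^{-1}$. The choice $m(g)=g_a$ anchors node $a$. Taking for $m$ a mean of the $g_i$ centers the configuration.

Let $\mu$ be a probability vector expressing the importance of the nodes, and set

$$R_{ij}=(e_i-e_j)^\top\mathcal L^\dagger(e_i-e_j),\qquad r_a=\sum_b\mu_bR_{ab}. \tag{4}$$

The $R_{ij}$ are the effective resistances of the graph. We write $r_{\min}$ and $r_{\max}$ for the extreme values of $r_a$. With an anchor at $a$, the $\mu$-weighted CRB equals $d\,r_a$. Our main result is that the average weighted CRB of every smooth gauge is at least $d\,r_{\min}$.

The best constraint at a *single* parameter value is well understood. De Carvalho, Cioffi and Slock [4] show that, among minimal sets of constraints, the trace of the CRB is least when the constraint is orthogonal to the fiber. The CRB is then $F^\dagger$. Kanatani and Morris [5] describe how covariances transform between gauges. For offsets on the real line, centering is orthogonal to all fibers at once, and Rajan [6] concludes that it is the optimal reference. On a compact group, the pointwise theory still gives the lower bound $\operatorname{trace}F^\dagger$. We replace it by the exact minimum of the average, which is always strictly larger, and for which the ranking of centering and anchoring is reversed.

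The best choice *among anchors* has also been studied. Its link to effective resistance appears in [7], [3]. Minimizing $r_a$ is the single-leader selection problem of [8], and a recent synchronization solver anchors a central node [9]. For the error measured after optimal alignment, Gao and Zhang [10] determine the exact asymptotic minimax risk on complete and random graphs. We are not aware of earlier work that finds the optimal global gauge for synchronization over a compact group.

Our result has the flavor of a dictatorship theorem, since $m$ aggregates $N$ opinions and the optimal $m$ listens to only one. Topological and Fourier-analytic theorems of that kind are due to Chichilnisky [11] and Kalai [12]. Both viewpoints inform Section IV.

Section II computes the CRB of a gauge. Section III proves an inequality for networks, in which no group appears. Section IV deduces that anchors are optimal among smooth gauges (Theorem 6). Up to that point, "CRB" means the matrix $(PFP)^\dagger$ without curvature terms. Section V bounds the actual risk for $\mathrm{SO}(n)$, with no term neglected (Theorem 8). Section VI gives examples. Standard facts are collected in the Appendix.

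Integrals over groups are taken w.r.t. the Haar probability measure, and $|\cdot|$ is the Frobenius norm. For a set $T$ of nodes, $1_T$ is its indicator vector and $x_T=\sum_{i\in T}x_i$.

## II. THE CRB OF A GAUGE

If $m$ is smooth, then $\bar{\mathcal P}=\{g:m(g)=I\}$ is a submanifold of dimension $(N-1)d$ that meets every fiber once and transversally. Every such submanifold arises in this way. Indeed, $(s,h)\mapsto sh$ is then a bijective local diffeomorphism from $\bar{\mathcal P}\times G$ to $\mathcal P$, and $m$ is the second component of its inverse.

Define linear maps $W_i(g):\mathfrak g\to\mathfrak g$ by

$$\mathrm Dm(g)[(g_1\Omega_1,\dots,g_N\Omega_N)]=m(g)\sum_iW_i(g)\Omega_i .$$

Differentiating (3) gives

$$\sum_iW_i=I,\qquad W_i(gh)=\mathrm{Ad}_h^{-1}W_i(g)\mathrm{Ad}_h. \tag{5}$$

Let $c_b(g)$ be the trace of the $b$-th diagonal block of $(PFP)^\dagger$ at the point $s(g)\in\bar{\mathcal P}$. This is the CRB of [1, Thm. 2] for the variance of node $b$.

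**Lemma 1.** *For a smooth gauge,*

$$c_b=\sum_{i,j}\mathcal L^\dagger_{ij}\,\langle W_i-\delta_{ib}I,\;W_j-\delta_{jb}I\rangle. \tag{6}$$

*Proof:* By (5), the right-hand side is constant on fibers, so we may work at a point of $\bar{\mathcal P}$. As in [5], consider the projector $\Pi$ onto the tangent space of $\bar{\mathcal P}$ along $\ker F$. It is given by $(\Pi\Omega)_b=\Omega_b-\sum_iW_i\Omega_i$, and satisfies $F\Pi=F$, $\Pi F^\dagger F=\Pi$, $P\Pi=\Pi$ and $\Pi P=P$. Hence $C=\Pi F^\dagger\Pi^\top$ obeys $C=PCP$ and

$$(PFP)C=PFF^\dagger\Pi^\top=P\Pi^\top=P.$$

Thus $C=(PFP)^\dagger$, and (6) is the trace of its $b$-th diagonal block. ■

For an anchor at $a$, we have $W_i=\delta_{ia}I$ and $c_b=dR_{ab}$. At any one point, the $W_i$ can be arbitrary matrices that sum to $I$. Any obstruction to spreading them over the nodes must therefore be global.

## III. AN INEQUALITY FOR NETWORKS

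We will find in Section IV that the obstruction takes the form $\int\langle W_T,I-W_T\rangle\le0$, for every set $T$ of nodes. This section shows that these inequalities suffice. The main step is a lemma on Green matrices.

**Lemma 2.** *Let $A\in\mathbb R^{k\times k}$ be symmetric positive definite, with nonpositive off-diagonal entries and $A\mathbb 1\ge0$. Let $\Gamma=A^{-1}$. Suppose that $v\in\mathbb R^k$ satisfies $Av\ge0$ and $v_i\le\Gamma_{ii}$ for all $i$. Then there are numbers $\beta(T)\ge0$, indexed by the nonempty sets $T\subset\{1,\dots,k\}$, such that*

$$B=\sum_T\beta(T)\,1_T1_T^\top\quad\text{satisfies}\quad \operatorname{diag}B=v,\qquad B\preceq\Gamma. \tag{7}$$

*Proof:* We use induction on $k$. For $k=1$, take $B=v$. For $k>1$, reorder the indices so that the slack $\Gamma_{ii}-v_i$ is largest at $i=k$. Write

$$A=\begin{pmatrix}A_0&-\alpha\eta\\-\alpha\eta^\top&\alpha\end{pmatrix},\qquad\alpha>0,\quad\eta\ge0,\quad\mathbb 1^\top\eta\le1 .$$

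The Schur complement $A'=A_0-\alpha\eta\eta^\top$ is positive definite with nonpositive off-diagonal entries. Its inverse $\Gamma'$ is the leading block of $\Gamma$, and the upper right block of $\Gamma$ is $\Gamma'\eta$. Let $x'$ denote the first $k-1$ entries of a vector $x$. Then

$$A'x'=(Ax)'+(Ax)_k\,\eta,$$

so $A'\mathbb 1\ge0$ and $A'v'\ge0$. The induction hypothesis provides $\beta'$ and $B'$ for $A'$ and $v'$.

For nonempty $T\subset\{1,\dots,k-1\}$, set

$$\beta(T\cup\{k\})=\eta_T\,\beta'(T),\qquad\beta(T)=(1-\eta_T)\,\beta'(T).$$

Also set $\beta(\{k\})=v_k-\eta^\top v'=(Av)_k/\alpha$. All these numbers are nonnegative. The resulting matrix $B$ has leading block $B'$, upper right block $B'\eta$ and last diagonal entry $v_k$. With $D=\Gamma'-B'\succeq0$, it follows that

$$\Gamma-B=\begin{pmatrix}I\\\eta^\top\end{pmatrix}D\begin{pmatrix}I&\eta\end{pmatrix}+\big(\Gamma_{kk}-v_k-\eta^\top D\eta\big)e_ke_k^\top .$$

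The last coefficient is nonnegative, because our ordering gives

$$\eta^\top D\eta\le\Big(\sum_i\eta_i\sqrt{D_{ii}}\Big)^2\le\max_{i<k}(\Gamma_{ii}-v_i)\le\Gamma_{kk}-v_k .$$

Hence $B\preceq\Gamma$. ■

**Theorem 3** (network inequality)**.** *Let $w_1,\dots,w_N$ be vectors in a real inner product space, with sum $u$, such that*

$$\langle w_T,u-w_T\rangle\le0\quad\text{for every set }T\text{ of nodes}. \tag{8}$$

*Define $\mathcal E_b=\sum_{i,j}\mathcal L_{ij}^\dagger\langle w_i-\delta_{ib}u,\,w_j-\delta_{jb}u\rangle$. Then, for every probability vector $\mu$,*

$$\sum_b\mu_b\mathcal E_b\ge\|u\|^2\,r_{\min}. \tag{9}$$

*Furthermore, there is a probability vector $p$ such that $\mathcal E_b\ge\|u\|^2(Rp)_b$ for all $b$.*

*Proof:* Since $\mathcal E_b\ge0$, the case $u=0$ is trivial, and we may assume $\|u\|=1$. The numbers $t_i=\langle w_i,u\rangle$ then sum to one. On vectors with zero sum, $\mathcal L^\dagger$ and $-R/2$ define the same quadratic form. Therefore

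$$\mathcal E_b=Q+(Rt)_b,\qquad Q=-\frac12\sum_{i,j}R_{ij}\langle w_i,w_j\rangle. \tag{10}$$

Choose $a$ with $r_a=r_{\min}$, and let $A$ be $\mathcal L$ with row and column $a$ deleted. Its inverse is

$$\Gamma_{ij}=(e_i-e_a)^\top\mathcal L^\dagger(e_j-e_a)=\tfrac12(R_{ia}+R_{ja}-R_{ij}).$$

In particular, $\mathcal E_a=\sum_{i,j\ne a}\Gamma_{ij}\langle w_i,w_j\rangle$. For $i\neq a$, set

$$v_i=2\sum_{b\ne a}\Gamma_{ib}\mu_b=R_{ia}+r_a-r_i .$$

Then $(Av)_i=2\mu_i\ge0$, and the choice of $a$ gives $v_i\le R_{ia}=\Gamma_{ii}$. Lemma 2 and (8) yield

$$\mathcal E_a\ge\sum_T\beta(T)\|w_T\|^2\ge\sum_T\beta(T)\,t_T=\sum_{i\ne a}v_it_i .$$

On the other hand, (10) gives

$$\sum_b\mu_b\mathcal E_b-r_a=Q+\sum_it_i(r_i-r_a)=\mathcal E_a-\sum_{i\ne a}v_it_i .$$

This proves (9). In other words, $\min_\mu\max_p\mu^\top(\mathcal E-Rp)\ge0$, where $\mu$ and $p$ range over probability vectors. The minimax theorem provides the required $p$. ■

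Integers $z_1,\dots,z_N$ with sum one satisfy (8). In that case, (9) says that $(z-\mu)^\top\mathcal L^\dagger(z-\mu)$ is minimized by some $z=e_a$. For phases $\theta_i$, this already shows that no gauge $\sum_iz_i\theta_i=0$ beats the best anchor.

When $r_a$ does not depend on $a$, (9) reduces to $Q\ge0$. That case also follows from the classical forest formula (A.1), as we will see in (14). Lemma 2 is what allows arbitrary graphs and weights.

## IV. SMOOTH GAUGES

To verify (8), we multiply all nodes of $T$ by a common group element and keep the others fixed. This turns $m$ into a map from $G$ to itself. We need two lemmas about such maps.

**Lemma 4.** *Let $K$ be a compact connected Lie group with a bi-invariant metric, and let $\lambda$ be the least positive eigenvalue of its Laplacian. Let $\rho:K\to\mathrm U(q)$ be a representation without nonzero fixed vectors. Every smooth $\psi:K\to\mathbb C^{q\times q}$ satisfies*

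$$\int|\nabla\psi|^2+\int|\nabla(\psi\rho^{-1})|^2\ge\lambda\int|\psi|^2 . \tag{11}$$

*Equality implies that $\psi=A+B\rho$ for constant matrices $A$ and $B$.*

*Proof:* Let $A=\int\psi$ and $B=\int\psi\rho^{-1}$. By the Poincaré inequality, the left-hand side is at least $\lambda(2\int|\psi|^2-|A|^2-|B|^2)$. Since $\int\rho=0$, this equals $\lambda\int|\psi|^2+\lambda\int|\psi-A-B\rho|^2$. ■

We call $G$ *indecomposable* if it is not the direct product of two nontrivial closed subgroups. The groups $\mathrm{SO}(n)$, $\mathrm U(n)$ and $\mathrm{SU}(n)$ with $n\ge2$ are indecomposable.

**Lemma 5.** *Let $\Phi:G\to G$ be smooth, and define $W$ by $\mathrm D\Phi(h)[hX]=\Phi(h)\,W(h)X$. Then*

$$\int\big(|W|^2-\operatorname{trace}W\big)\ge0. \tag{12}$$

*If equality holds and $G$ is indecomposable, then $W\equiv0$ or $W\equiv I$.*

*Proof:* Decompose $\mathfrak g=\mathfrak g_0\oplus\mathfrak g_1\oplus\dots\oplus\mathfrak g_\ell$ orthogonally into its center $\mathfrak g_0$ and its simple ideals. In terms of the corresponding blocks,

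$$|W|^2-\operatorname{trace}W=\sum_{\alpha\ne\alpha'}|W^{\alpha\alpha'}|^2+\sum_\alpha\big(|W^{\alpha\alpha}|^2-\operatorname{trace}W^{\alpha\alpha}\big).$$

We show that each term of the last sum has a nonnegative integral.

*a) Simple ideals:* The universal cover of $G$ is $\mathfrak g_0\times K_1\times\dots\times K_\ell$, with each $K_\alpha$ compact and simply connected. Fix $\alpha\ge1$, write $K=K_\alpha$, and let $\iota:K\to G$ be the natural homomorphism. For $h\in G$, the map $k\mapsto\Phi(h\iota(k))$ lifts to the universal cover. The $K$-component $\varphi:K\to K$ of the lift has derivative $W^{\alpha\alpha}(h\iota(k))$, in the sense of the statement.

Let $\rho$ be an irreducible unitary representation of $K$, of dimension $q$, whose entries are Laplace eigenfunctions for the least positive eigenvalue $\lambda$. Since $\mathfrak g_\alpha$ is simple, $|\mathrm D\rho[X]|^2=\kappa\|X\|^2$ for a constant $\kappa>0$. Summing over an orthonormal basis gives $\kappa\dim K=\lambda q$. For $\psi=\rho\circ\varphi$, we have

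$$|\nabla\psi|^2=\kappa|W^{\alpha\alpha}|^2,\qquad|\nabla(\psi\rho^{-1})|^2=\kappa|W^{\alpha\alpha}-I|^2,\qquad|\psi|^2=q .$$

Thus (11) says that $|W^{\alpha\alpha}|^2-\operatorname{trace}W^{\alpha\alpha}$ has a nonnegative integral over $k$. Integrating over $h$ gives the claim.

In case of equality, continuity shows that (11) is an equality for every $h$. Then $\psi=A+B\rho$, and this matrix is unitary. Averaging $\psi^*\psi=I$ and using Schur's lemma gives $A^*A=\tau I$ for a scalar $\tau$. Averaging $\psi\psi^*=I$ then gives $BB^*=B^*B=(1-\tau)I$. With $V=A^*B$, the identity $\psi^*\psi=I$ reduces to

$$V\rho+\rho^{-1}V^*=0.$$

At the identity of $K$, this reads $V^*=-V$. If $0<\tau<1$, then $V$ is invertible and $\rho^{-1}=V\rho V^{-1}$ is a homomorphism. This would make $\rho(K)$ abelian, which it is not. Hence $A=0$ or $B=0$, so that $W^{\alpha\alpha}(h)\in\{0,I\}$. By continuity, $W^{\alpha\alpha}$ is constant.

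*b) The center:* Write the torus $G/[G,G]$ as $\mathfrak g_0/\Lambda$, and let $\omega$ be the pullback to $G$ of its Maurer-Cartan form. This is a closed $\mathfrak g_0$-valued one-form. Its periods are exactly the points of the lattice $\Lambda$, because $[G,G]$ is connected.

The form $\Phi^*\omega$ is closed and has periods in $\Lambda$. Averaging it over left translations preserves the periods. The average is closed and left-invariant, so it vanishes on $[\mathfrak g,\mathfrak g]$ and equals $M\omega$, where $M=\int W^{00}$. Consequently $M\Lambda\subset\Lambda$, and the characteristic polynomial of $M$ has integer coefficients. The nonzero eigenvalues $z_j$ of $M$ thus satisfy $\prod_j|z_j|\ge1$.

For $z\neq0$, we have $|z|^2-\operatorname{Re}z\ge\log|z|$, with equality only at $z=1$. The inequalities of Jensen and Schur now give

$$\int\big(|W^{00}|^2-\operatorname{trace}W^{00}\big)\ge|M|^2-\operatorname{trace}M\ge\sum_j\big(|z_j|^2-\operatorname{Re}z_j\big)\ge\sum_j\log|z_j|\ge0 .$$

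Equality forces $W^{00}\equiv M$, with $M$ normal and with eigenvalues in $\{0,1\}$.

*c) Conclusion:* Inequality (12) is proved. In case of equality, the off-diagonal blocks vanish too, so $W$ is the constant orthogonal projector onto an ideal. The maps $h\mapsto\Phi(h_0)^{-1}\Phi(h_0h)$ then all have derivative $W$ and fix the identity, so they coincide. This means that $\pi=\Phi(I)^{-1}\Phi$ is a homomorphism. It is idempotent and its image is normal, so $G$ is the direct product of its image and its kernel. If $G$ is indecomposable, one of the two is trivial. ■

**Theorem 6** (anchors are optimal)**.** *Let $G$ be compact and connected, and assume (1). For every smooth gauge and every probability vector $\mu$,*

$$\sum_b\mu_b\int_{\mathcal P}c_b\;\ge\;d\,r_{\min}, \tag{13}$$

*and an anchor at a node minimizing $r_a$ attains equality. Furthermore:*

*(i) For every smooth gauge there is a probability vector $p$ such that $\int c_b\ge d\sum_ap_aR_{ab}$ for all nodes $b$ simultaneously.*

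*(ii) If $G$ is indecomposable and all $\mu_b$ are positive, equality in (13) holds only if $\bar{\mathcal P}=\{g:g_a=h_0\}$, for some $h_0\in G$ and some $a$ with $r_a=r_{\min}$.*

*Proof:* View $w_i=W_i$ as matrix-valued functions on $\mathcal P$, with inner product $\frac1d\int\langle\cdot,\cdot\rangle$. Then $u=I$ has norm one, and $\int c_b=d\,\mathcal E_b$ by Lemma 1.

Let $g\cdot_Th$ be obtained from $g$ by replacing $g_i$ with $g_ih$ for all $i\in T$. The map $\Phi(h)=m(g\cdot_Th)$ has derivative $W_T(g\cdot_Th)$. Apply Lemma 5 and integrate over $g$. By invariance of the Haar measure, we obtain (8). Theorem 3 gives (13) and (i).

Now assume equality under the hypotheses of (ii). Since $\mathcal E\ge Rp$ and $\mu^\top\mathcal E=r_{\min}\le\mu^\top Rp$, we have $\mathcal E=Rp$. By (10), $R(p-t)=Q\mathbb 1$. As $p-t$ has zero sum,

$$0=(p-t)^\top R(p-t)=-2(p-t)^\top\mathcal L^\dagger(p-t).$$

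Hence $t=p$ is a probability vector and $Q=0$. Formula (A.1) gives

$$Q=-\sum_T\gamma(T)\,\langle w_T,u-w_T\rangle, \tag{14}$$

so (8) is an equality whenever $\gamma(T)>0$. For those sets, continuity shows that (12) is an equality for every $g$. By Lemma 5 and connectedness, $W_T\equiv0$ or $W_T\equiv I$. In particular, $t_T\in\{0,1\}$.

Any two nodes are separated by one of those sets, because $R_{ij}>0$. Thus $t=e_a$ for some $a$. By (10), $r_a=r_{\min}$ and $\mathcal E_a=0$. The latter forces $W_i\equiv\delta_{ia}I$, so $m(g)g_a^{-1}$ is constant. ■

Part (i) says that every smooth gauge is dominated, node by node, by an anchor drawn at random. Since the CRB of an anchor does not depend on $g$, the best anchor also minimizes the worst-case weighted CRB.

For semisimple groups, such as $\mathrm{SO}(n)$ with $n\ge3$, the worst-case statement does not require each fiber to be met only once. The rank condition of [1, Thm. 2] is enough.

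**Corollary 7** (locally identifying constraints)**.** *Let $G$ be compact, connected and semisimple, and assume (1). Let $\mathcal S\subset\mathcal P$ be a nonempty compact submanifold without boundary, of dimension $(N-1)d$, on which $\operatorname{rank}(PFP)=(N-1)d$. Then the $\mu$-weighted CRB is at least $d\,r_{\min}$ at some point of $\mathcal S$.*

*Proof:* The rank condition says that $\mathcal S$ is transverse to the fibers. The universal cover $\tilde G$ is compact. A connected component of the preimage of $\mathcal S$ in $\tilde G^N$ is therefore compact, and it maps to $\tilde G^N/\tilde G\cong\tilde G^{N-1}$ by a local diffeomorphism. This map is a covering of a simply connected space, hence a diffeomorphism. The component is thus a smooth gauge for $\tilde G$. Its CRB equals that of $\mathcal S$ at corresponding points, and Theorem 6 applies. ■

## V. INCLUDING BIAS, DISCONTINUITIES AND FINITE SNR

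Theorem 6 leaves room for an improvement by a discontinuous gauge, such as the Karcher mean, or by a biased estimator. We now limit both possibilities for rotations.

Let $G=\mathrm{SO}(n)$, $n\ge2$, with the Frobenius metric, and set $\lambda=(n-1)/2=d/n$. We call the model *regular* if $y$ has a positive, jointly measurable density $f(y;g)$ that is smooth in $g$, and if the score has mean zero. Model (2) is regular.

**Theorem 8** (risk of an arbitrary gauge)**.** *Consider a regular model on $\mathrm{SO}(n)^N$ with FIM (1), and let $g$ be uniformly distributed. For every Borel gauge, every probability vector $\mu$ and all estimators $\hat s_b(y)\in\mathbb R^{n\times n}$,*

$$\sum_b\mu_b\,\mathbb E\big\{|\hat s_b(y)-s_b(g)|^2\big\}\;\ge\;\frac{d\,r_{\min}}{1+\lambda\,(r_{\min}+2r_{\max})}. \tag{15}$$

The proof uses a van Trees inequality with a free test field [13], chosen through a resolvent as in [14]. It produces one operator per node. These operators need not commute, so we compare them with their average, to which Theorem 3 applies.

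*Proof:* Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal P;\mathbb R^{n\times n})$. Let $\partial_{ik}$ be the derivative along $g_iX_k$, and set

$$J_k\phi=\phi X_k,\qquad D^b_{ik}=\partial_{ik}-\delta_{ib}J_k .$$

These operators are skew-adjoint. Those with the same index $k$ commute with one another. Moreover, $\partial_{ik}(\phi g_b^\top)=(D_{ik}^b\phi)g_b^\top$. Define

$$\Delta=-\sum_{i,j,k}\mathcal L^\dagger_{ij}\partial_{ik}\partial_{jk},\qquad H_b=-\sum_{i,j,k}\mathcal L^\dagger_{ij}D^b_{ik}D^b_{jk},\qquad H=\sum_b\mu_bH_b,$$

so that $\Delta(\phi g_b^\top)=(H_b\phi)g_b^\top$.

Let $\mathcal H$ be the space of smooth functions $\phi:\mathcal P\to\mathbb R^{n\times n}$ with $\phi(gh)=\phi(g)h$. The operator $\Delta$ does not depend on the orthonormal basis $(X_k)$, so it commutes with the translations $g\mapsto gh$. Hence each $H_b$ preserves $\mathcal H$. Fix $\phi\in\mathcal H$.

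*a) A lower bound for $H$:* Let $w_i=(\partial_{ik}\phi)_{k=1}^d$. These vectors sum to $u=(\phi X_k)_{k=1}^d$. Since $\sum_kX_k^2=-\lambda I$, we have $\|u\|^2=\lambda\|\phi\|^2$. In the notation of Theorem 3, $\mathcal E_b=\langle\phi,H_b\phi\rangle$.

The least positive Laplace eigenvalue of $\mathrm{SO}(n)$ is $\lambda$ (see the Appendix). Apply Lemma 4 to $h\mapsto\phi(g\cdot_Th)$ with $\rho(h)=h$, and integrate over $g$. This gives $\|w_T\|^2+\|w_T-u\|^2\ge\|u\|^2$, which is (8). By Theorem 3,

$$\langle\phi,H\phi\rangle\ge\lambda r_{\min}\|\phi\|^2. \tag{16}$$

*b) The information inequality:* We may assume that $\hat s_b$ is square integrable. Let $\chi=\phi g_b^\top$ and

$$U=\frac1f\sum_{i,j,k}\mathcal L_{ij}^\dagger\,\partial_{ik}(f\,\partial_{jk}\chi)=\sum_{i,j,k}\mathcal L_{ij}^\dagger\,(\partial_{ik}\log f)\,\partial_{jk}\chi-\Delta\chi .$$

The first expression shows that $\mathbb E\{U\mid y\}=0$. The second shows that $\mathbb E\{U\mid g\}=-\Delta\chi$. Together with (1) and $\mathcal L^\dagger\mathcal L\mathcal L^\dagger=\mathcal L^\dagger$, it also gives $\mathbb E\{|U|^2\}=\mathcal E_b+\|H_b\phi\|^2$.

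The transposed error $\varepsilon=\hat s_b^\top-mg_b^\top$ therefore satisfies

$$\mathbb E\{\operatorname{trace}(\varepsilon^\top U)\}=\langle mg_b^\top,\Delta\chi\rangle=\langle m,H_b\phi\rangle.$$

No derivative of $m$ was taken. Expanding $\mathbb E\{|\varepsilon-U|^2\}\ge0$ yields

$$\mathbb E\{|\hat s_b-s_b|^2\}\ge2\langle m,H_b\phi\rangle-\langle\phi,H_b\phi\rangle-\|H_b\phi\|^2. \tag{17}$$

*c) Comparing the operators:* For two nodes $b$ and $c$, factoring a difference of squares gives

$$(H_b-H_c)\phi=\sum_kY_kX_k,\qquad Y_k=\sum_j(\mathcal L^\dagger_{bj}-\mathcal L^\dagger_{cj})(D^b_{jk}+D^c_{jk})\phi .$$

Since $\sum_kX_k^\top X_k=\lambda I$, we have $\|\sum_kY_kX_k\|^2\le\lambda\sum_k\|Y_k\|^2$. The Cauchy-Schwarz inequality for the form $\mathcal L^\dagger$ gives $\sum_k\|Y_k\|^2\le2R_{bc}(\mathcal E_b+\mathcal E_c)$. Consequently,

$$\begin{aligned}\sum_b\mu_b\|H_b\phi\|^2-\|H\phi\|^2&=\frac12\sum_{b,c}\mu_b\mu_c\|(H_b-H_c)\phi\|^2\\&\le2\lambda\sum_b\mu_br_b\mathcal E_b\le2\lambda r_{\max}\langle\phi,H\phi\rangle .\end{aligned}$$

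Set $\nu=1+2\lambda r_{\max}$. Averaging (17) over $b$, we find that the left-hand side of (15) is at least

$$2\langle m,H\phi\rangle-\langle\phi,H(\nu+H)\phi\rangle. \tag{18}$$

*d) Choosing $\phi$:* Let $\mathcal H_M\subset\mathcal H$ consist of the functions whose entries are combinations of Laplace eigenfunctions on $\mathcal P$ with eigenvalue at most $M$. This space is finite-dimensional. It is preserved by $H$, because $\partial_{ik}$ and $J_k$ commute with the Laplacian.

Right translations are isometries, so the corresponding spectral truncation $m_M$ of $m$ lies in $\mathcal H_M$. Take $\phi=(\nu+H)^{-1}m_M$. By (16), the value of (18) is

$$\big\langle m_M,H(\nu+H)^{-1}m_M\big\rangle\ge\frac{\lambda r_{\min}}{\nu+\lambda r_{\min}}\,\|m_M\|^2 .$$

As $M\to\infty$, $\|m_M\|^2\to\|m\|^2=n$. Since $n\lambda=d$, this proves (15). ■

For estimators with values in $\mathrm{SO}(n)$, the same bound holds for the geodesic distance, which dominates the Frobenius distance. The bound also holds for the worst-case risk. The gauge may depend on the graph and on the noise level. Finally, the correction in the denominator is small as soon as the resistances are small compared to $1/n$, however large $N$ may be.

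## VI. EXAMPLES

### A. The price of a gauge

Take $\mu$ uniform. Since $Nr_a=\operatorname{trace}\mathcal L^\dagger+N\mathcal L^\dagger_{aa}$, Theorem 6 reads

$$\min_{\text{smooth gauges}}\int\operatorname{trace}\,(PFP)^\dagger=\operatorname{trace}F^\dagger+dN\min_a\mathcal L_{aa}^\dagger. \tag{19}$$

The ratio to the quotient bound $\operatorname{trace}F^\dagger$ lies in $(1,2]$. It equals $2$ exactly when $\mathcal L^\dagger$ has constant diagonal, as on cycles, periodic grids, complete graphs and all other vertex-transitive networks. For translations, centering makes the ratio equal to $1$.

### B. Rotations under Gaussian noise

Let $\mathcal R^\star$ be the infimum of the left-hand side of (15) over all Borel gauges and all estimators, in model (2).

*a) Fixed graph, large SNR:* The map $s\mapsto(s_is_j^\top)$, indexed by the edges, embeds the compact manifold $\{s:s_a=I\}$ in a Euclidean space. The anchored least-squares estimator is given by the nearest-point projection onto the image. This projection is smooth on a tubular neighborhood, which $y$ leaves with exponentially small probability. Its linearization has covariance $(PFP)^\dagger$, so its risk is $(1+o(1))\,d\,r_a$. With Theorem 8, we obtain

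$$\mathcal R^\star=(1+o(1))\,d\,r_{\min}\qquad(\sigma\to0).$$

*b) Complete graph, fixed noise:* For uniform $\mu$, every $r_a$ equals $2\sigma^2(N-1)/N^2$. Thus

$$N\mathcal R^\star\ge\frac{2d\sigma^2(1-1/N)}{1+3(n-1)\sigma^2/N}.$$

Fix $n$ and $\sigma$. Gao and Zhang [10, Thm. 2.2] give an estimator $\hat g$ whose aligned error $\min_h\sum_i|\hat g_i-g_ih|^2$ is at most $d\sigma^2+o(1)$, with probability $1-O(N^{-9})$. This error never exceeds $4nN$, so the estimate also holds in expectation. By [10, eq. (29)], the quantity $\frac1N\sum_{a,b}|\hat g_b\hat g_a^\top-g_bg_a^\top|^2$ is at most twice the aligned error. Some anchor therefore has total risk at most $2d\sigma^2+o(1)$, and

$$N\mathcal R^\star\to2d\sigma^2\qquad(N\to\infty).$$

The factor of two in (19) thus persists for the actual risk at any fixed noise level.

### C. Phases

The circle, with phases $\theta_i$, shows what the hypotheses are for.

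*a) Centering:* For almost every configuration, the Karcher mean is unique and has $W_i=1/N$. Its pointwise CRB is then the quotient bound. This is misleading. By Theorem 8, in model (2) with $\sigma\to0$, the risk of this gauge is asymptotically at least that of the best anchor. The pointwise CRB does not see the jumps of the mean.

*b) Residual ambiguity:* The constraint $\sum_i\theta_i=0\pmod{2\pi}$ is smooth and attains the quotient bound everywhere. It is not a gauge, because it meets each fiber $N$ times. Hence Corollary 7 does not extend to the circle.

*c) Correlated noise:* Let $N=3$, and suppose that the inverse FIM of $(\theta_2-\theta_1,\theta_3-\theta_1)$ is $\left(\begin{smallmatrix}1&5\\5&25+\epsilon\end{smallmatrix}\right)$. The full FIM then has a positive off-diagonal entry, so (1) fails. As $\epsilon\to0$, the total CRB's of the three anchors tend to $26$, $17$ and $41$. That of the smooth gauge $2\theta_2-\theta_1=0$ tends to $14$. Compactness alone therefore does not make anchors optimal.

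## VII. CONCLUSIONS

For synchronization over a compact connected Lie group with a Laplacian FIM, we determined the least average CRB over all smooth gauges. It is attained by anchoring a node of least weighted mean resistance. The gap between the anchored and quotient bounds of [1] is thus, for the best anchor, the unavoidable cost of selecting representatives smoothly. For rotations in regular models, discontinuous gauges and biased estimators can lower the risk below the anchored CRB by at most the explicit factor in (15). We do not know whether an anchor minimizes the exact Bayes risk at every noise level.

## APPENDIX: RESISTANCES AND LAPLACE EIGENVALUES

The weight of a forest is the product of its edge weights. By the matrix-tree theorem [15], $R_{ij}$ is the total weight of the two-component spanning forests that separate $i$ from $j$, divided by the total weight of the spanning trees. Grouping the forests by the component $T$ that contains node $1$ gives

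$$R_{ij}=\sum_T\gamma(T)\,\big(1_T(i)-1_T(j)\big)^2,\qquad\gamma(T)\ge0. \tag{A.1}$$

On a compact connected Lie group with a bi-invariant metric, the entries of the irreducible representations form a complete system of Laplace eigenfunctions. The eigenvalue attached to $\rho$ is the scalar $-\sum_k\mathrm D\rho[X_k]^2$ [16]. For $\mathrm{SO}(n)$ with the Frobenius metric, the eigenvalues are

$$\frac12\sum_{j=1}^{\lfloor n/2\rfloor}k_j(k_j+n-2j),\qquad k_1\ge k_2\ge\dots\ge0\ \text{ integers}.$$

The least positive one is $(n-1)/2$. It belongs to $k=(1,0,\dots,0)$, that is, to the matrix entries themselves.
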